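# Langevin Monte Carlo Beyond Convexity and Isoperimetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Inexact Proximal Langevin Algorithm (IPLA), without any modification, samples in polynomial time from non-convex Ginzburg–Landau potentials whose spectral gap can be exponentially small. It suffices to start the algorithm in the tail. In a positive external field $h$, total variation error $\varepsilon$ is reached after $(d/\varepsilon)^{O(1/h)}$ iterations, on every graph of bounded degree and at every temperature. The order $1/h$ of the exponent is optimal for the underlying diffusion. Without a field, $(d/\varepsilon)^{O(1)}$ iterations suffice for the quartic model on a torus of any dimension at least two, throughout its ordered phase. The proofs rest on a dimension-free Poincaré inequality for the absolute values of the coordinates.

## 1 Introduction

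Langevin Monte Carlo (LMC) draws samples from a density $\mu^*\propto e^{-V}$ on $\mathbb R^d$ by discretizing
$$dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dB_t .$$
When $V$ grows faster than quadratically, the discretization can be stabilized by the map
$$\mathrm{prox}^\tau_V(x)=\arg\min_y\big\{V(y)+\tfrac1{2\tau}|y-x|^2\big\}.$$
Benko et al. (2025) showed that an approximation of this map is enough. They obtained polynomial complexity bounds for the resulting algorithm, IPLA, for convex potentials of power growth.

Their physical motivation is the Ginzburg–Landau model of phase transitions. However, the potential of that model is not convex in the regime it was designed to describe. In the ordered phase even the Poincaré constant is exponentially large in a power of the system size (Gunaratnam et al. 2025). Guarantees based on isoperimetry (Vempala and Wibisono 2019; Chewi et al. 2022) are then exponential as well. Uniform functional inequalities are available in the disordered phase (Bauerschmidt and Dagallier 2024).

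One may hope that a good starting point removes the difficulty. Existing results for multimodal targets use initialization by samples from the target, or annealing (Koehler, Lee, and Vuong 2025; Huang et al. 2025). The closest work we know is that of Gheissari and Sinclair (2023), on Glauber dynamics for the Ising model on a torus, started from a random ground state. Throughout the ordered phase they obtain an almost linear bound in lattice dimension two and a quasi-polynomial bound in lattice dimension three and higher. See Galanis and Štefankovič (2026) for recent work on discrete spins at low temperature.

Polynomial algorithms for Ising ferromagnets on arbitrary graphs are known, but they operate on subgraphs or clusters (Jerrum and Sinclair 1993; Guo and Jerrum 2018; Feng, Guo, and Zhang 2026). Our question is whether the plain Langevin iteration already works.

## 2 Our Contribution

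We give an affirmative answer in two settings.

- **Every graph of bounded degree, in a positive field** (Theorem 5). The single-site potential is any even polynomial of degree at least four that is convex as a function of $x^2$. It may have arbitrarily deep double wells. IPLA needs $(d/\varepsilon)^{C/h}$ iterations from a deterministic point. The Poincaré constant in this class can be $e^{cd}$, and the diffusion can need time $d^{c/h}$ from our starting point (Proposition 7).
- **The Ginzburg–Landau model on a torus, without a field** (Theorem 6). IPLA needs $(d/\varepsilon)^C$ iterations in the entire ordered phase, in every lattice dimension $D\ge2$. The starting point is deterministic up to one random sign. For $D\geq3$, this is a polynomial bound where the Ising analogue quoted above is quasi-polynomial.

The algorithm uses no cluster moves, annealing or warm start. All three appear in the analysis.

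We first show that the vector $(|x_1|,\dots,|x_d|)$ has no bottleneck at any temperature (Theorem 1). Slow convergence can therefore come only from the signs of random clusters (Proposition 2). A cluster which costs $e^{Ck}$ to flip appears with probability $e^{-ck}$, and this trade-off is polynomial (Proposition 3). Finally, monotonicity traps the diffusion below an annealed process (Proposition 4).

We do not optimize the exponents, and we do not treat the critical point at zero field.

## 3 Description of our setting

Let $G=(\{1,\dots,d\},E)$, $d\ge2$, be a graph of maximal degree at most $\Delta$. For $b\in\mathbb R^d$ put
$$V_b(x)=\sum_iU(x_i)+\frac12\sum_{ij\in E}J_{ij}(x_i-x_j)^2-b\cdot x,\qquad \mu_b\propto e^{-V_b}.$$
The target is $\mu^*=\mu_h$, and $V=V_h$. For an accuracy $\varepsilon\in(0,\frac12]$ we write $Q=d/\varepsilon$. We always assume **(V)**.

**(V)** $U(t)=u(t^2)$ is a polynomial of degree $q+1\ge4$, and $u$ is convex on $[0,\infty)$. Moreover, $0<J_{ij}\le L$ and $0\le h_i\le L$.

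**($x_0$)** All coordinates of $x_0$ lie in $[C_0(\log Q)^{1/4},C_0Q]$, where $C_0$ is a sufficiently large constant.

The second setting is the following special case of **(V)**.

**(T)** $G=(\mathbb Z/N\mathbb Z)^D$ with $D\ge2$, so $d=N^D$. We have $h=0$ and $V(x)=\sum_i(\gamma x_i^4+ax_i^2)-\beta\sum_{ij\in E}x_ix_j$, with $\gamma>0$, $a\in\mathbb R$ and $\beta>\beta_c$. Here $\beta_c=\beta_c(\gamma,a,D)$ is the threshold for spontaneous magnetization on $\mathbb Z^D$.

The constants $c,C,C_0,C_1,\dots$ depend only on $U,L,\Delta$, or on $\gamma,a,\beta,D$ under **(T)**. We write $\mathbb E_b$, $\mathrm{Var}_b$ and $P^b_t$ for the expectation, variance and Langevin semigroup of $\mu_b$. We set $P_t=P_t^h$ and $\mathcal E_b(f)=\mathbb E_b|\nabla f|^2$. For $s\in\mathbb R$, the vector $b+s$ has coordinates $b_i+s$. A *test function* is a $C^1$ function with $|f|\le1$ and $|\nabla f|\le1$.

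### Amplitudes, signs and clusters

Write $x_i=r_i\sigma_i$ with *amplitude* $r_i=|x_i|$. Set $J_{ij}=0$ for $ij\notin E$ and $u_i(s)=u(s)+\frac s2\sum_jJ_{ij}$. Then
$$V_b(x)=\sum_iu_i(x_i^2)-\sum_{ij\in E}J_{ij}x_ix_j-b\cdot x .$$
Let $b\ge0$, and join every site to a ghost vertex $\mathfrak g$ with sign $+1$. Given $r$, the signs form an Ising model $\langle\cdot\rangle_r$ with couplings $K_{ij}=J_{ij}r_ir_j$ and $K_{i\mathfrak g}=b_ir_i$.

Open each edge $e$ whose endpoints have equal signs with probability $1-e^{-2K_e}$, independently. Let $\omega$ be the set of open edges and $\mathbb P_b$ the law of $(x,\omega)$. The cluster of $v$ is denoted by $\mathcal C_v$, and it is *free* if $\mathfrak g\notin\mathcal C_v$. Given $(r,\omega)$, the free clusters carry independent uniform signs (Edwards and Sokal 1988). We define
$$\mathcal D_b(f)=\mathbb E_b\mathrm{Var}(f\mid r,\omega).$$

### Known facts

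**(F1)** *Griffiths–Ginibre inequalities* (Simon 1974, Chapter VIII). Consider a ferromagnet with even single-site measures and nonnegative fields. Positive combinations of products of functions $\phi(r_i)$ and $\sigma_i\phi(r_i)$, with $\phi\ge0$ nondecreasing, have nonnegative means and covariances. In particular, $\langle\sigma_i\rangle_r$ and $\langle\sigma_i\sigma_j\rangle_r$ are nonnegative and nondecreasing in $r$.

**(F2)** Let $e^{-W}$ be the density of $r$. Then
$$-\partial_iW=-2r_iu_i'(r_i^2)+b_i\langle\sigma_i\rangle_r+\sum_jJ_{ij}r_j\langle\sigma_i\sigma_j\rangle_r ,$$
so (F1) gives $\partial_i\partial_jW\le0$ for $i\ne j$. By the FKG inequality, nondecreasing functions of $r$ are positively correlated.

**(F3)** Since $J\ge0$, Langevin diffusions with the same noise, ordered starting points and ordered fields remain ordered coordinatewise. The fields may depend on time.

**(F4)** For $|g|\le1$ and $t\ge1$ we have $|\nabla P_t^bg|\le C$ and $\mathcal E_b(P_t^bg)\le1/t$. The first bound follows from $\nabla^2V_b\succeq-C$ (Bakry, Gentil, and Ledoux 2014, Theorem 4.7.2). The second follows from the spectral theorem.

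The last fact is used only under **(T)**. Let $\Lambda_\ell(z)$ be the box of radius $\ell$ around $z$. Call $z$ *good* if an open path joins $\Lambda_\ell(z)$ to $\partial\Lambda_{8\ell}(z)$, and all open paths crossing $\Lambda_{4\ell}(z)\setminus\Lambda_{2\ell}(z)$ are connected to each other within $\Lambda_{8\ell}(z)$.

**(F5)** *Local uniqueness* (Gunaratnam et al. 2025). If $\beta>\beta_c$, the probability that $z$ is good under the zero-field law of $(r,\omega)$ in $\Lambda_{10\ell}(z)$ tends to $1$ as $\ell\to\infty$, uniformly in the boundary conditions.

## 4 Inexact Proximal Langevin Algorithm

We study the algorithm of Benko et al. (2025).

> **Algorithm 1 (IPLA).** Given $X_0$, for $k=0,\dots,n-1$:
>
> 1. Compute $\mathrm{prox}_V^\tau(X_k)+\Theta_k$, where $|\Theta_k|\le\delta$.
> 2. Set $X_{k+1}=\mathrm{prox}_V^\tau(X_k)+\Theta_k+Z_{k+1}$, where $Z_{k+1}\sim\mathcal N(0,2\tau\,\mathsf{Id})$.

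We take $\delta=\tau^{3/2}$. The error $\Theta_k$ may be any measurable function of $X_0,\dots,X_k$ and of auxiliary randomness independent of $X_0$ and the noise. Although $V$ is not convex, the problem solved in Step 1 is strongly convex for $\tau\le c$.

## 5 Theoretical results

We begin with four statements whose proofs are in Appendix B. The first is the only place where the convexity of $u$ is used.

**Theorem 1 (Poincaré inequality for amplitudes).** *If all $b_i>0$, then every locally Lipschitz $F\in L^2(\mu_b)$ depending only on $r$ satisfies*
$$\mathrm{Var}_bF\le\Big(\max_i\frac{\mathbb E_bx_i}{b_i}\Big)\,\mathcal E_b(F).$$

For general functions, only the signs of clusters remain to be controlled.

**Proposition 2.** *If $H\ge1$ and $0\le b_i\le H$, then every test function satisfies*
$$\mathrm{Var}_bf\le(dH)^C\big(\mathcal E_b(f)+\mathcal D_b(f)\big)^{1/8}.$$

Next we replace cluster flips by gradients.

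**Proposition 3.** *Let $f$ be a test function and $k\ge1$ an integer.*

*(i) If all $b_i\ge h_*$, where $0<h_*\le1$, then*
$$\mathcal D_b(f)\le d^C\big(e^{Ck}\mathcal E_b(f)+e^{-ch_*k}\big).$$

*(ii) Under* **(T)**, *if $b\equiv s\in[0,1]$ and $k\le cN$, then*
$$\mathcal D_b(f)\le d^C\big(e^{Ck}\mathcal E_b(f)+e^{-k}+e^{-csd}\big).$$
*The last term can be omitted if $s=0$ and $f(x)=f(-x)$.*

Together, these propositions give weak Poincaré inequalities in the sense of Röckner and Wang (2001). Such inequalities concern warm starts. The next result passes to a deterministic starting point.

**Proposition 4 (Start in the tail).** *Assume* **($x_0$)** *and let $H=Q^{C_1}$ with $C_1$ sufficiently large. Suppose that $s_0\in[0,1]$ and $t_1\ge1$ satisfy*
$$\mathrm{Var}_{h+s}(P^{h+s}_{t_1}g)\le H^{-10}\qquad\text{for all } s\in[s_0,2H],\ |g|\le1.\tag{1}$$
*Then*
$$\|\delta_{x_0}P_t-\mu_{h+s_0}P_t\|_{TV}\le\varepsilon/4\qquad\text{for all } t\ge H^5t_1e^{Cs_0d}.$$

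We can now prove the main results.

**Theorem 5 (Positive field, any graph, any temperature).** *Assume* **(V)**, **($x_0$)**, *and $h_i\ge h_*$ for all $i$, where $0<h_*\le1$. Run IPLA from $X_0=x_0$ with $\tau\le(\varepsilon/d)^{C/h_*}$ and $n=\lceil\tau^{-3/2}\rceil$. Then*
$$\|\mathrm{Law}(X_n)-\mu^*\|_{TV}\le\varepsilon .$$
*In particular, $(d/\varepsilon)^{O(1/h_*)}$ iterations suffice.*

*Proof.* By (F4), the function $P_{t_1}^{h+s}g/C$ is a test function. Propositions 2 and 3(i) bound the variance in (1) by
$$(dH)^C\big(e^{Ck}/t_1+e^{-ch_*k}\big)^{1/8}.$$
Choose $k=\lceil(C_2/h_*)\log Q\rceil$ and then $t_1=Q^{C_3/h_*}$. For large $C_2,C_3$, condition (1) holds with $s_0=0$. Hence $\|\delta_{x_0}P_t-\mu^*\|_{TV}\le\varepsilon/4$ for all $t\ge Q^{C_4/h_*}$.

This applies to $t=n\tau\ge\tau^{-1/2}$. By Lemma A.2, the discretization error in KL divergence is at most $\sqrt\tau\,Q^{C_5}\le\varepsilon^2/2$. Pinsker's inequality completes the proof. ∎

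**Theorem 6 (Zero field, entire ordered phase).** *Assume* **(T)**, **($x_0$)**, *and $e^{-cN}\le\varepsilon\le\frac12$. Run IPLA from $X_0=\pm x_0$, with one fair sign, and with $\tau\le(\varepsilon/d)^C$ and $n=\lceil\tau^{-3/2}\rceil$. Then*
$$\|\mathrm{Law}(X_n)-\mu^*\|_{TV}\le\varepsilon .$$
*In particular, $(d/\varepsilon)^{O(1)}$ iterations suffice.*

*Proof.* By taking $c$ small in the hypothesis, we can make $(\log Q)/N$ smaller than any fixed constant. All values of $k$ below are therefore admissible in Proposition 3(ii).

Take $k=\lceil C_2\log Q\rceil$, $s_0=k/d\le1$ and $t_1=Q^{C_3}$. Use Proposition 3(ii) for $s\in[s_0,1]$ and Proposition 3(i) for $s\ge1$. As before, (1) holds for large $C_2,C_3$. Since $e^{Cs_0d}$ is polynomial in $Q$, Proposition 4 and Lemma A.1(b) give
$$\|\delta_{x_0}P_t-\mu_{s_0}P_t\|_{TV}\le\varepsilon/4\quad(t\ge Q^{C_4}),\qquad \Big\|\frac{d\mu_{s_0}}{d\mu_0}\Big\|_{L^2(\mu_0)}\le Q^{C_4}.$$

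For even $g$ with $|g|\le1$, the function $P_tg$ is even. Cauchy–Schwarz, Proposition 2 and the last assertion of Proposition 3 yield
$$|\mathbb E_{s_0}P_tg-\mathbb E_0g|\le Q^{C_4}d^C\big(e^{Ck'}/t+e^{-k'}\big)^{1/16}.$$
This is at most $\varepsilon/4$ for $k'=\lceil C_5\log Q\rceil$ and $t\ge Q^{C_6}$.

Both $\mu_0$ and $\frac12(\delta_{x_0}+\delta_{-x_0})P_t$ are symmetric, so their distance is determined by even functions. It is thus at most $\varepsilon/2$. Lemma A.2 finishes the proof as in Theorem 5. ∎

## 6 Examples

### Example 1: Double wells on expanders

**Proposition 7.** *Let $U(t)=\lambda(t^2-1)^2$, $J_{ij}=\lambda$ and $\Delta=3$, with $\lambda$ a large constant. For every sufficiently small uniform field $h>0$:*

*(i) there are arbitrarily large graphs on which the Poincaré constant of $\mu^*$ is at least $e^{cd}$;*

*(ii) there are arbitrarily large graphs on which $\|\delta_{x_0}P_t-\mu^*\|_{TV}\ge\frac12$ for all $t\le d^{c/h}$ and all $x_0$ satisfying* **($x_0$)**.

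*Proof.* Take a large 3-regular expander on $m$ vertices. Then $\sum_E(x_i-x_j)^2\ge c_*\sum_i(x_i-\bar x)^2$, where $\bar x$ is the average coordinate and $c_*$ is absolute.

On $\{|\bar x|\le\frac12\}$ we get $V\ge c_*'\lambda(m+|x|^2)-m/2$, with $c_*'>0$ absolute. On $[1,1+\lambda^{-1/2}]^m$, the potential is at most an absolute constant times $m$. For large $\lambda$ it follows that
$$\mu_h(|\bar x|\le\tfrac12)\le e^{-m}\qquad\text{for all } h\in[0,1].$$
Hence $\mu_h(\bar x>\frac12)\ge\frac13$. Symmetry of $\mu_0$, Cauchy–Schwarz and Lemma A.1(b) give $\mu_h(\bar x<-\frac12)\ge\frac19e^{-C_2hm}$.

Let $\chi$ be $\bar x$ truncated to $[-\frac12,\frac12]$. Then $\mathcal E_h(\chi)\le e^{-m}$ and $\mathrm{Var}_h\chi\ge ce^{-C_2hm}$. This proves (i).

By Lemma A.1(d), $\mu_h(\bar x>\frac12,\ x\le x_0)\ge\frac14$. Comparison (F3) with a stationary diffusion $Y$ gives
$$\delta_{x_0}P_t(\bar x<-\tfrac12)\le4\,\mathbb E(\chi(Y_t)-\chi(Y_0))^2\le8te^{-m}.$$
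Now take $\lceil100e^{C_2hm}\rceil$ disjoint copies of the expander. Under $\mu^*$, some copy has $\bar x<-\frac12$ with probability at least $\frac34$. For the diffusion this probability is at most $\frac14$ when $t\le e^{m/2}$, provided $C_2h\le\frac14$. Since $d\le e^{2C_2hm}$ for large $m$, we obtain (ii). ∎

### Example 2: Ginzburg–Landau model

The model simulated by Benko et al. (2025) lives on a three-dimensional torus and has potential
$$V(x)=\sum_i\Big(\frac{1-\upsilon}2x_i^2+\frac{\upsilon\varsigma}4x_i^4\Big)+\frac{\upsilon\varkappa}2\sum_{ij\in E}(x_i-x_j)^2 .$$
The constant vector is an eigenvector of $\nabla^2V(0)$ with eigenvalue $1-\upsilon$. Thus convexity fails for every $\upsilon>1$, including their value $\upsilon=2$.

In our notation $\gamma=\upsilon\varsigma/4$, $\beta=\upsilon\varkappa$ and $a=(1-\upsilon)/2+3\beta$. Theorem 6 covers all parameters in the ordered phase. Theorem 5 covers all positive parameters once a positive field is added.

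### Conclusion

For these ferromagnets, IPLA started in the tail needs neither convexity nor a good spectral gap. It remains open whether it is polynomial at the critical point in lattice dimension three.

## Appendix A. Auxiliary results

We use repeatedly that at most $(e\Delta)^k$ connected sets of size $k$ contain a given vertex.

**Lemma A.1 (A priori bounds).**

*(a) For every $b$, $\ \mathbb E_b\mathrm{Var}(f\mid x_j,\ j\ne i)\le C\,\mathbb E_b(\partial_if)^2$.*

*(b) If $H\ge1$, $|b_i|\le H$ and $|s|\le1$, then $\mathbb E_b\sum_ix_i^4\le CdH^{4/3}$ and $\|d\mu_{b+s}/d\mu_b\|_{L^2(\mu_b)}\le e^{C|s|dH}$.*

*(c) If $A,H\ge1$ and all $b_i\in[H,3H]$, then $\mu_b(x_i<A)\le C(A^q+\sqrt d\,H^{1/3})/H$.*

*(d) If all $|b_i|\le L+1$, then $\mathbb E_b\exp(c\sum_{i\in S}x_i^4)\le e^{C|S|}$ for every set $S$.*

*(e) For $s\in[0,1]$ and integers $k\geq1$, $\ \mathbb E_0[\mathbf 1_{|\mathcal C_v|\ge k}\exp(-s\sum_{i\in\mathcal C_v}r_i)]\le2e^{-csk}$.*

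*Proof.* (a) The function $U$ is a bounded perturbation of a strongly convex function. The other terms of $V_b$ are convex in $x_i$. Apply the Bakry–Émery and Holley–Stroock criteria in one dimension.

(b) The first bound follows from $\mathbb E_b[x\cdot\nabla V_b]=d$ and Young's inequality. Let $\mathcal Z(s)=\int e^{-V_{b+s}}$. The first bound gives $|(\log\mathcal Z)'|\le CdH$ on $[-2,2]$. The squared norm in question is $\mathcal Z(2s)\mathcal Z(0)/\mathcal Z(s)^2$.

(c) Let $\phi$ equal $1$ up to $A$, vanish from $A+1$ on, and be affine in between. The identity $\mathbb E_b[\phi(x_i)\partial_iV_b]=\mathbb E_b\phi'(x_i)$ gives $b_i\mathbb E_b\phi(x_i)\le CA^q+C\mathbb E_b|x|$. Use (b).

(d) Put $w_i=\sum_{j\in S}(2\Delta)^{-\mathrm{dist}(i,j)}$. Then $w_i\le2$, $\sum_iw_i\le2|S|$, $w\ge1$ on $S$, and $w_i\le2\Delta w_j$ for neighbours. For $\psi=\sum_iw_ix_i^4$ we therefore have
$$\sum_iw_ix_i\partial_iV_b\ge c_1\psi-C|S| .$$
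Integrate by parts under the measure $\nu_\theta\propto e^{\theta\psi}\mu_b$, for small $\theta\geq0$. We get $c_1\nu_\theta(\psi)\le C|S|+8\theta\nu_\theta(\psi)$. Hence $\frac d{d\theta}\log\mathbb E_be^{\theta\psi}\le C|S|$ for $\theta\le c$.

(e) Given the other coordinates, $r_i$ has density proportional to $e^{-u_i(r_i^2)}\cosh(Br_i)$ for some $B$. This law dominates the one with $B=0$, so the conditional mean of $e^{-\lambda r_i}$ is at most $C/\lambda$. Successive conditioning gives
$$\mu_0\Big(\sum_{i\in S}r_i\le|S|/\lambda\Big)\le(eC/\lambda)^{|S|}.$$
Fix $\lambda$ large. With probability at least $1-e^{-k}$, every connected $S\ni v$ of size $k$ has $\sum_Sr_i>k/\lambda$. The claim follows. ∎

The next lemma is the usual Girsanov estimate, cf. Dalalyan (2017).

**Lemma A.2 (Discretization).** *If $\tau\le c$ and $X_0=x_0$, then*
$$\mathrm{KL}(\delta_{x_0}P_{n\tau}\,|\,\mathrm{Law}(X_n))\le n\tau^2(d+|x_0|)^C.$$

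*Proof.* Since $x\cdot\nabla V\ge|x|^2-Cd$, Itô's formula gives, for integers $m\ge1$,
$$\sup_t\mathbb E|Y_t|^{2m}\le C(m)\big(d^m+\mathbb E|Y_0|^{2m}\big).\tag{2}$$
The point $p=\mathrm{prox}_V^\tau(x)$ satisfies $p=x-\tau\nabla V(p)$ and $|p-x|\le2\tau|\nabla V(x)|$. Let $Y_0=x$ and $|\theta|\le\tau^{3/2}$. Girsanov's theorem, (2), and the polynomial growth of $\nabla^2V$ give
$$\mathrm{KL}\big(\delta_xP_\tau\,|\,\mathcal N(p+\theta,2\tau\mathsf{Id})\big)\le\frac14\int_0^\tau\mathbb E\Big|\nabla V(Y_s)-\nabla V(p)+\frac\theta\tau\Big|^2ds\le\tau^2(d+|x|)^C.$$
Condition on the auxiliary randomness, and apply the chain rule for KL together with (2). Convexity of KL removes the conditioning. ∎

The following is a weighted form of a theorem of Guo and Jerrum (2018); see also Ullrich (2014) and Feng, Guo, and Wang (2023). We give the argument because we need uniformity in the couplings.

**Lemma A.3 (Signs).** *For every Ising model on $G$ with nonnegative couplings and fields, $\mathrm{Var}f\le Cd^7\,\mathbb E\mathrm{Var}(f\mid\omega)$.*

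*Proof.* We may assume that all $K_{i\mathfrak g}\ge1/d$. Indeed, adding parallel ghost edges of strength $1/d$ changes the law of the signs and the old edges by a density in $[e^{-2},e^2]$. Conditioning also on the new edges only decreases the expected variance.

Put $t_e=\tanh K_e$. For $A\subset E$, let $\bar A$ consist of $A$ and the ghost edges at the vertices of odd degree in $A$. Draw $A$ from $\pi(A)\propto\prod_{e\in\bar A}t_e$. Independently, let $\xi$ contain each edge $e$, ghost edges included, independently with probability $t_e$. Then $\omega=\bar A\cup\xi$ has the random-cluster law (Grimmett and Janson 2009). Draw $\sigma$ given $\omega$, and set $g(A)=\mathbb E[f\mid A]$ and $\Gamma(A)=\mathrm{Var}(f\mid A)$.

Opening one more edge conditions the signs on an event of probability $\frac12$ or $1$. It therefore changes $\mathbb E[f\mid\omega]$ by at most $\mathrm{Var}(f\mid\omega)^{1/2}$. The Efron–Stein inequality in $\xi$ gives
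$$\mathbb E\Gamma\le(1+|E|+d)\,\mathbb E\mathrm{Var}(f\mid\omega).$$

Suppose that $A$ and $A'$ differ in a single edge $ij$. After opening $i\mathfrak g$ and $j\mathfrak g$, they give the same law of signs. That law has density at most $4$ with respect to each of the two original laws. Thus
$$(g(A)-g(A'))^2\le8(\Gamma(A)+\Gamma(A')).$$

We now use the paths of Jerrum and Sinclair (1993). Let $A,B\sim\pi$ be independent. By a rule depending only on $A\triangle B$, decompose this set into trails pairing its odd vertices and closed trails. Traverse them one after another. Switching the first $k$ edges in both sets defines an involution $(A,B)\mapsto(A_k,B_k)$.

This involution preserves the product of the weights of edges in $E$. It also preserves the product of the ghost weights at all but at most two vertices. Hence the law of $A_k$ is at most $\tanh(1/d)^{-4}\pi$. Cauchy–Schwarz along the path gives $\mathrm{Var}_\pi g\le C|E|^2d^4\,\mathbb E\Gamma$. Finally, $\mathrm{Var}f=\mathrm{Var}_\pi g+\mathbb E\Gamma$. ∎

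**Lemma A.4 (A field suppresses free clusters).** *Let $b\ge0$, and let $F\ge0$ depend only on the set $\mathcal C_v$ and the amplitudes on it. Then*
$$\mathbb E_b[F;\ \mathcal C_v\text{ free}]\le\mathbb E_0\Big[F\exp\Big(-\sum_{i\in\mathcal C_v}b_ir_i\Big)\Big].$$

*Proof.* Fix a set of sites $S\ni v$ and its amplitudes $r_S$. On the event $\mathcal C_v=S$, every edge $e$ leaving $S$ is closed and has weight $e^{-K_e}$. Let $\nu$ be the zero-field model on $S^c$ with potentials $u_j(x_j^2)$ and the additional factors $e^{-J_{ij}r_i|x_j|}$, $i\in S$, $j\notin S$. The ratio of the densities of $(\mathcal C_v=S,\ r_S)$ under $\mathbb P_b$ and $\mathbb P_0$ equals
$$e^{-\sum_Sb_ir_i}\ \frac{\mathbb E_\nu\exp(\sum_{j\notin S}b_jx_j)}{\mathbb E_0\exp(b\cdot x)} .$$

The fraction is at most $1$. To pass from its numerator to its denominator, remove the additional factors, add the sites of $S$ as independent spins, switch on their edges, and insert $e^{\sum_Sb_ix_i}$. By (F1) and interpolation, none of these operations decreases the expectation. ∎

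For a set of sites $S$, define its weighted cutwidth by
$$w_r(S)=\min_{\text{orderings of }S}\ \max_{\text{initial segments }I}\ \sum_{i\in I,\ j\in S\setminus I}K_{ij}.$$

**Lemma A.5 (Flipping narrow clusters).** *Fix a family $\mathcal S$ of sets of sites and a number $w\geq0$. Call a cluster covered if it lies in some $S\in\mathcal S$ with $w_r(S)\le w$. For $b\geq0$ and every test function,*
$$\mathcal D_b(f)\le Cd^2|\mathcal S|e^{4w}\mathcal E_b(f)+\mathbb P_b(\text{some free cluster is not covered}).$$
*If $b=0$ and $f$ is even, the last event can be replaced by the event that at least two free clusters are not covered.*

*Proof.* On the exceptional event we use $\mathrm{Var}(f\mid r,\omega)\le1$. Otherwise we apply the Efron–Stein inequality to the cluster signs. When $b=0$ and $f$ is even, fixing the sign of one cluster does not change the conditional law of $f$. In either case only covered clusters need to be flipped.

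Let $x^{\mathcal C}$ be $x$ with a cluster $\mathcal C\subset S$ flipped. The function $f_S=\mathbb E_b[f\mid r,\sigma_{S^c}]$ takes the same value at $x$ and $x^{\mathcal C}$. Therefore
$$\tfrac14\mathbb E[(f(x)-f(x^{\mathcal C}))^2\mid r,\omega]\le\mathbb E[(f-f_S)^2\mid r,\omega].$$
The total contribution of these terms is at most
$$d\sum_{S\in\mathcal S}\mathbb E_b\big[\mathbf 1_{w_r(S)\le w}\mathrm{Var}(f\mid r,\sigma_{S^c})\big].$$

We bound the last variance as in Berger et al. (2005). Take two independent samples of the conditional Ising model on $S$, and exchange their coordinates in an optimal order. At every stage, the product of their weights is within a factor $e^{4w}$ of its initial value. Cauchy–Schwarz along this path gives
$$\mathrm{Var}(f\mid r,\sigma_{S^c})\le2|S|e^{4w}\sum_{i\in S}\mathbb E\big[\mathrm{Var}(f\mid r,\sigma_j,\ j\ne i)\ \big|\ r,\sigma_{S^c}\big].$$
Removing $r_i$ from the inner conditioning increases the expected variance. Lemma A.1(a) concludes the proof. ∎

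The next lemma is a lattice version of the separator argument of Miller et al. (1997).

**Lemma A.6 (Cutwidth).** *Let $p=D/(D-1)$. For a finite $S\subset\mathbb Z^D$ with couplings $\beta$, we have $w_r(S)\le C(\sum_{i\in S}r_i^{2p})^{1/p}$.*

*Proof.* Give $i\in S$ the mass $r_i^{2p}$. Let $M$ be the total mass and $\theta=6^{-D}/2$. If one site has mass at least $\theta M$, separate it from the rest. The cut has weight at most $CM^{1/p}$.

Otherwise take a smallest cube of mass at least $\theta M$, with side $\rho\ge2$. The concentric cube $R$ of side $3\rho$ is covered by $6^D$ cubes of side $\rho-1$, so its mass is at most $M/2$. The concentric cubes of sides $\rho,\rho+2,\dots,3\rho-2$ have disjoint edge boundaries inside $R$. By Hölder's inequality, one of these boundaries has weight at most
$$\frac C\rho\sum_{i\in R\cap S}r_i^2\le\frac C\rho M^{1/p}|R|^{1/D}=3CM^{1/p}.$$

In both cases, each part is a single site or has mass at most $(1-\theta)M$. Order the parts recursively and concatenate the orderings. The resulting bound is a geometric series. ∎

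We next apply coarse graining, in the manner of Pisztora (1996).

**Lemma A.7 (Clusters on the torus).** *Assume* **(T)** *and $1\le k\le cN$. There is a family $\mathcal S$ of at most $de^{Ck}$ sets, each with at most $Ck^p$ sites and contained in a box of side $N/2$, with the following property. With $\mathbb P_0$-probability at least $1-2de^{-k}$, one cluster has at least $cd$ sites and every other cluster of sites lies in a member of $\mathcal S$.*

*Proof.* Fix a large even $\ell$. Choose points of $\mathbb Z/N\mathbb Z$ with consecutive gaps in $[\ell/2,\ell]$. Their $D$-fold product $\mathbb T$ is a coarse torus. Two of its points are $*$-adjacent if their indices differ by at most one in each coordinate.

Any $m$ points of $\mathbb T$ contain at least $m/C(D)$ points whose boxes $\Lambda_{11\ell}$ are disjoint. By (F5) and the domain Markov property, the probability that all $m$ points are bad is at most $\theta^m$. Here $\theta$ can be made as small as we wish by choosing $\ell$. Thus, with probability at least $1-de^{-k}$, all bad $*$-components have at most $k$ points. We work on this event.

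A $*$-connected set $B$ of at most $k$ points lifts to $\mathbb Z^D$. Its *hull* $\hat B$ is obtained by adding the finite nearest-neighbour components of its complement, which we call holes. The sets $B$ and $\hat B$ have the same projections onto coordinate hyperplanes. The Loomis–Whitney inequality therefore gives $|\hat B|\le|B|^p$. Let $\mathcal S$ consist of the $9\ell$-neighbourhoods in $G$ of all such hulls.

Let $\partial B$ be the set of points outside $\hat B$ that are $*$-adjacent to $B$. This set is nearest-neighbour connected (Kesten 1986, Lemma 2.23). If $B$ is a bad component, then $\partial B$ consists of good points.

Call a point *exterior* if it is outside the hulls of all bad components. A path between exterior points can be rerouted along the sets $\partial B$, one bad component at a time, until all its points are good. The open crossings of adjacent good points belong to the same cluster. Hence the crossings of all exterior points belong to a single cluster $\mathcal G$.

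If $\hat B$ is maximal among the hulls of bad components, then $\partial B$ consists of exterior points. Otherwise $B$ together with its $*$-neighbours would lie in a hole of another bad component, contradicting maximality.

Consider a cluster $\mathcal C\ne\mathcal G$. If its diameter is at most $8\ell$, it lies in the $9\ell$-neighbourhood of a single point of $\mathbb T$. Otherwise map its sites, coordinatewise, to the nearest points of $\mathbb T$. The image is connected. It contains no exterior point, since local uniqueness there would give $\mathcal C=\mathcal G$. It therefore lies in one maximal hull. In both cases $\mathcal C$ lies in a member of $\mathcal S$.

It remains to bound $|\mathcal G|$. Let $\Sigma=\sum|B|^2$, where the sum runs over bad components with at most $k$ points. Distinct components are disjoint. Expanding the product that defines $e^{\Sigma/k}$, we get, for small $\theta$,
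$$\mathbb E_0e^{\Sigma/k}\le\exp\Big(\frac1k\sum_{B\ *\text{-connected}}|B|^2(e\theta)^{|B|}\Big)\le e^{|\mathbb T|/(4k)}.$$
As $|\mathbb T|\ge4k^2$, we obtain $\mathbb P_0(\Sigma\ge|\mathbb T|/2)\le e^{-k}$. Outside this event, at least half of $\mathbb T$ is exterior. Every exterior point is within distance $\ell$ of $\mathcal G$, so $|\mathcal G|\ge cd$. ∎

## Appendix B. Proofs of main results

### Proof of Theorem 1

Write $m_i=\mathbb E_bx_i$ and $\kappa=\max_im_i/b_i$.

**Step 1.** We show that, for bounded continuous nondecreasing functions $F$ of $r$,
$$\mathrm{Cov}_b(F,b\cdot x)\le\sum_jm_j\,\mathbb E_b[F\,\partial_jV_b].\tag{3}$$
The argument uses the random walk expansion of Brydges, Fröhlich, and Spencer (1982).

Both sides of (3) are continuous under bounded pointwise convergence. We may therefore take $F(x)=\varphi(x^2)$, where $x^2=(x_i^2)_i$ and $\varphi$ is smooth, nondecreasing and bounded, with bounded gradient. For $t\in[0,\infty)^d$ and bounded $\psi$, define
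$$Z^\psi(t)=\int\psi(x^2+t)\exp\Big(-\sum_iu_i(x_i^2+t_i)+\sum_{ij\in E}J_{ij}x_ix_j+b\cdot x\Big)dx .$$
Let $M_i^\psi(t)$ be the same integral with the factor $x_i$ inserted. Since $u_i$ is superlinear, these functions are $O(e^{-\lambda|t|_1})$ for every $\lambda$.

On functions of $x^2+t$ we have $2x_i\partial_{t_i}=\partial_{x_i}$. Integration by parts gives
$$-2\partial_iM_i^\psi=\sum_jJ_{ij}M_j^\psi+b_iZ^\psi .\tag{4}$$

Put $I_ig(t)=\frac12\int_0^\infty g(t+se_i)\,ds$. These operators commute and preserve positivity. For the norm $\sup_te^{\lambda|t|_1}|g(t)|$, their operator norm is at most $1/(2\lambda)$. For large $\lambda$, the system $-2\partial_iy_i=\sum_jJ_{ij}y_j+g_i$ therefore has a unique solution of finite norm, namely
$$y_i=\sum_jG_{ij}g_j,\qquad G_{ij}=\sum_{k\ge0}\ \sum_{i=i_0,\dots,i_k=j}J_{i_0i_1}\cdots J_{i_{k-1}i_k}\,I_{i_0}\cdots I_{i_k}.$$
Each $G_{ij}$ preserves positivity. Reversing the walk shows that $G_{ij}=G_{ji}$. By (4), $M_i^\psi=\sum_jG_{ij}(b_jZ^\psi)$.

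Set $\phi=Z^\varphi/Z^1$ and $y_i=M_i^\varphi-\phi M_i^1$. The field terms in (4) cancel, leaving
$$-2\partial_iy_i=\sum_jJ_{ij}y_j+2M_i^1\partial_i\phi .$$
Facts (F1) and (F2) also hold for the measure whose normalizing constant is $Z^1(t)$. Denote its covariance by $\mathrm{Cov}^t$. Since $u_j'$ is nondecreasing,
$$\partial_j\phi=\frac{Z^{\partial_j\varphi}}{Z^1}-\mathrm{Cov}^t\big(\varphi(x^2+t),\,u_j'(x_j^2+t_j)\big)\le\frac{Z^{\partial_j\varphi}}{Z^1},$$
$$\partial_j\frac{M_i^1}{Z^1}=-\mathrm{Cov}^t\big(r_i\langle\sigma_i\rangle_r,\,u_j'(x_j^2+t_j)\big)\le0 .$$
Thus $0\le M_j^1/Z^1\le m_j$, and $M_j^1\partial_j\phi\le m_jZ^{\partial_j\varphi}$. Positivity and symmetry of $G$ give
$$\sum_ib_iy_i\le\sum_j2m_j\sum_iG_{ji}\big(b_iZ^{\partial_j\varphi}\big)=\sum_j2m_jM_j^{\partial_j\varphi}.$$
Evaluate at $t=0$ and divide by $Z^1(0)$. Since $2x_j(\partial_j\varphi)(x^2)=\partial_{x_j}F$ and $\mathbb E_b\partial_{x_j}F=\mathbb E_b[F\partial_jV_b]$, we obtain (3).

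**Step 2.** We deduce a spectral gap from monotonicity. For related uses of increasing functions, see Nacu (2003) and Feng, Guo, and Zhang (2026).

Let $\bar P_t$ be the reversible Langevin semigroup of $e^{-W}$ on $[0,\infty)^d$, with normal reflection. Its drift is smooth and confining, and is cooperative by (F2). By the comparison theorem, $\bar P_t$ preserves nondecreasing functions.

Put $\Psi(r)=\mathbb E_b[b\cdot x\mid r]$. By (F1),
$$\partial_j\Psi\ge b_j\langle\sigma_j\rangle_r\ge b_j\tanh(b_jr_j).$$
If $F$ in (3) has finite energy, then
$$\mathrm{Cov}(F,\Psi)\le\sum_jm_j\mathbb E\big[\langle\sigma_j\rangle_r\,\partial_{r_j}F\big]\le\kappa\,\mathbb E[\nabla F\cdot\nabla\Psi].$$
Apply this to $\bar P_t(\Psi\wedge n)$, use Gronwall's lemma, and let $n\to\infty$. We get
$$\mathrm{Cov}(\bar P_t\Psi,\Psi)\le e^{-t/\kappa}\mathrm{Var}\,\Psi .$$

Now let $F$ be any smooth function with compact support in $(0,\infty)^d$. For large $A$, both $A\Psi+F$ and $A\Psi-F$ are nondecreasing. By FKG, $\mathrm{Cov}(\bar P_t(A\Psi+F),A\Psi-F)\ge0$. By reversibility this implies
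$$\mathrm{Cov}(\bar P_tF,F)\le A^2e^{-t/\kappa}\mathrm{Var}\,\Psi .$$
The spectral measure of $F-\mathbb EF$ is thus supported in $[1/\kappa,\infty)$. Such functions $F$ are dense in $L^2$, so the spectral gap is at least $1/\kappa$. ∎

### Proof of Proposition 2

Let $b'=b+1/(dH)$ and $F(r)=\mathbb E_{b'}[f\mid r]$. For any field $b$, write $\mathcal V_b=\mathbb E_b\mathrm{Var}_b(f\mid r)$. We have
$$\partial_iF=\mathbb E_{b'}[\sigma_i\partial_if\mid r]+\mathrm{Cov}_{b'}\Big(f,\ \sigma_i\big(b_i'+\textstyle\sum_jJ_{ij}x_j\big)\,\Big|\,r\Big).$$
Therefore
$$|\nabla F|^2\le2\,\mathbb E_{b'}[|\nabla f|^2\mid r]+C(dH^2+|r|^2)\,\mathrm{Var}_{b'}(f\mid r).$$
Theorem 1, Lemma A.1(b) and Cauchy–Schwarz give
$$\mathrm{Var}_{b'}f=\mathcal V_{b'}+\mathrm{Var}_{b'}F\le(dH)^C\big(\mathcal E_{b'}(f)+\mathcal V_{b'}^{1/2}\big).$$

By Lemma A.1(b), every function $0\le\psi\le4$ satisfies $\mathbb E_{b'}\psi\le C(\mathbb E_b\psi)^{1/2}$. The same holds with $b$ and $b'$ exchanged. Apply these bounds to $|\nabla f|^2$, $(f-\mathbb E_b[f\mid r])^2$ and $(f-\mathbb E_{b'}f)^2$. We obtain
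$$\mathcal E_{b'}(f)\le C\mathcal E_b(f)^{1/2},\qquad\mathcal V_{b'}\le C\mathcal V_b^{1/2},\qquad\mathrm{Var}_bf\le C(\mathrm{Var}_{b'}f)^{1/2}.$$
Finally, $\mathcal V_b\le Cd^7\mathcal D_b(f)$ by Lemma A.3, and $\mathcal E_b(f)\le1$. ∎

### Proof of Proposition 3

(i) Let $\mathcal S$ consist of the connected sets with at most $k$ sites, so that $|\mathcal S|\le de^{Ck}$. We have $w_r(S)\le C\sum_{i\in S}(1+r_i^4)$. Take $w=C'k$ with $C'$ large. Lemma A.1(d) and a union bound give
$$\mathbb P_0\big(|\mathcal C_v|\le k,\ w_r(\mathcal C_v)>w\big)\le e^{-k}.$$
By Lemmas A.4 and A.1(e),
$$\mathbb P_b(\mathcal C_v\text{ is free and not covered})\le e^{-k}+2e^{-ch_*k}.$$
Sum over $v$ and apply Lemma A.5.

(ii) Take $\mathcal S$ from Lemma A.7. Since $1<p\le2$, we have $r_i^{2p}\le1+r_i^4$ and $k\le k^p$. By Lemma A.1(d), with $\mathbb P_b$-probability at least $1-de^{-k}$,
$$\sum_{i\in S}r_i^{2p}\le Ck^p\qquad\text{for all } S\in\mathcal S .$$
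On this event, Lemma A.6 gives $w_r(S)\le C'k$ for all $S\in\mathcal S$.

By Lemmas A.4, A.7 and A.1(e),
$$\mathbb P_b(\mathcal C_v\text{ is free and lies in no member of }\mathcal S)\le2de^{-k}+2e^{-csd}.$$
Sum over $v$ and apply Lemma A.5 with $w=C'k$.

For $s=0$ and even $f$, use Lemma A.7 directly, together with the last assertion of Lemma A.5. ∎

### Proof of Proposition 4

Let $m=\lceil dH^2\rceil\le H^3$ and $s_j=s_0+j/(dH)$, so that $s_m\in[H,2H]$. Put
$$\rho=\frac{d\mu_{h+s_0}}{d\mu_h},\qquad T=mt_1,\qquad t_2=H^4t_1\|\rho\|_2,\qquad t=T+t_2,$$
where $\|\cdot\|_2$ is the norm of $L^2(\mu_h)$. Lemma A.1(b) gives $\|\rho\|_2\le e^{Cs_0d}$.

We drive three diffusions by the same Brownian motion.

- $Y$ starts at $x_0$ and has field $h$.
- $Y^-$ starts from $\mu_{h+s_0}$ and has field $h$.
- $Y^+$ starts from $\mu_{h+s_m}$. It has fields $h+s_{m-1},\dots,h+s_0$ in turn, each for time $t_1$, and field $h$ afterwards.

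By (F3), $Y^-\le Y\le Y^+$ at all times on the event $\Omega=\{Y_0^-\le x_0\le Y_0^+\}$. For large $C_1$, Lemma A.1(c) and (d) give
$$\mathbb P(\Omega^c)\le H^{-1/2}+CdQ^{-cC_0^4}=:\eta .$$

**Step 1. The upper process follows the equilibria.** For $|g|\le1$, Cauchy–Schwarz, Lemma A.1(b) and (1) yield
$$\big|\mathbb E_{h+s_{j+1}}P^{h+s_j}_{t_1}g-\mathbb E_{h+s_j}g\big|\le CH^{-5}.$$
Markov kernels contract total variation. Summing over $j$, we get
$$\|\mathrm{Law}(Y_T^+)-\mu_{h+s_0}\|_{TV}\le CH^{-2}.$$

**Step 2. The outer processes become close.** Let $\Phi(x)=\sum_i\arctan x_i$ and $\alpha(v)=\mathbb E_h[\rho\,P_v\Phi]$. Then
$$\mathbb E\Phi(Y_t^-)=\alpha(T+t_2),\qquad|\mathbb E\Phi(Y_t^+)-\alpha(t_2)|\le CdH^{-2}.$$
The spectral theorem gives $|\alpha'(v)|\le\|\rho\|_2\|\Phi\|_2/v$. Hence $|\alpha(t_2)-\alpha(T+t_2)|\le2d/H$. Since $\Phi$ is increasing,
$$\mathbb E\big[(\Phi(Y_t)-\Phi(Y_t^-))\mathbf 1_\Omega\big]\le Cd\eta .$$

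**Step 3. Total variation.** If $x\ge y$, $|y|\le R$ and $R\ge1$, then
$$\min(1,|x-y|)\le CR^2(\Phi(x)-\Phi(y)).$$
By (2) and Lemma A.1(b), $\mathbb E|Y_t^-|^2\le Cd$. Taking $R^2=\eta^{-1/2}$, we get
$$\mathbb E\min(1,|Y_t-Y_t^-|)\le Cd\sqrt\eta .$$
After one more unit of time, the gradient bound (F4) gives
$$\|\delta_{x_0}P_{t+1}-\mu_{h+s_0}P_{t+1}\|_{TV}\le Cd\sqrt\eta .$$
This is at most $\varepsilon/4$ when $C_0$, and then $C_1$, are large. The distance cannot increase at later times, and $t+1\le H^5t_1e^{Cs_0d}$. ∎
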